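\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title[Polynomial hidden units of logarithmic degree]{A three layer neural network with polynomial hidden units of logarithmic degree can represent any finite data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ismailov proved that Kolmogorov's three-layer network implements every function of $d$ variables. The hidden units of that network are not smooth. We prove that $3d+1$ explicit polynomials of degree $O(d^{2}\log N)$ can replace them simultaneously on all sets of $N$ points in $\mathbb{R}^{d}$. With $32d+1$ such polynomials, the uniform norms of the outer functions add up to at most $17$ times the norm of the data.
\end{abstract}

\maketitle

\section{Introduction}

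A three-layer network with a fixed hidden layer computes functions of the form
\begin{equation}\label{net}
y=\sum_{k}h_{k}(z_{k}(\bx)),\qquad \bx=(x_{1},\dots,x_{d}).
\end{equation}
The hidden units $z_{k}$ are chosen once. Only the univariate outer functions $h_{k}$ are adapted to the target. The number of hidden units is called the width. In this article we ask how simple the hidden units can be if the network must reproduce arbitrary data exactly.

Hecht-Nielsen \cite{Hecht} observed that Kolmogorov's superposition theorem \cite{Kol} provides a network \eqref{net} for all continuous targets. Ismailov removed the assumption of continuity. With Sprecher's hidden units \cite{Sp}, his result reads as follows.

\bigskip

\textbf{Theorem 1} (Ismailov \cite{Is}). \textit{Let $d\geq 2$. There are a monotone Lipschitz function $\phi$ and constants $\lambda,\epsilon$ for which the units}
\[
z_{k}=\sum_{j=1}^{d}\lambda^{j-1}\phi(x_{j}+\epsilon k),\qquad k=0,\dots,2d,
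\]
\textit{allow every function $F:[0,1]^{d}\to\mathbb{R}$ to be written in the form \eqref{net}.}

\bigskip

The proof shows that the only obstruction to such a theorem is a finite one. It is a \emph{closed path}: a finite set carrying nonzero weights whose sum vanishes on every level set of every $z_{k}$ (see also \cite{Is08}). The absence of closed paths is called Condition (Z) in \cite{Is}. Once it is known, the outer functions are obtained from Zorn's lemma. For a recent extension see \cite{Dz}.

The standard objection to Kolmogorov networks, raised by Girosi and Poggio \cite{Gir}, is that their inner functions are irregular and have no simple parametric form. For continuous outer functions, irregularity is forced by the theorems of Vitushkin and Henkin \cite{VH}. The usual response has been to replace exact representation by approximation (see, e.g., \cite{Kur,KAN,Song}). Condition (Z), however, says nothing about the regularity of the $h_{k}$. It therefore makes sense to try polynomials as hidden units, and to ask how large a data set they can be guaranteed to fit, wherever its points lie.

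Two cases are understood. The first is that of linear units. Any $m$ linear forms have a closed path of $2^{m}$ points, formed by the subset sums of suitable vectors in their kernels (see, e.g., \cite{BP}). So a network that fits all $N$-point data sets needs more than $\log_{2}N$ linear units. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'{y} and \v{S}kovro\v{n} \cite{MPS} showed that this order is nearly sharp for the related problem of reconstructing a planar set from its projections.

The second is that of generic polynomials of degree $N-1$. A closed path of $n\leq N$ points imposes at least $n/2$ independent conditions on each polynomial, while its points have only $dn$ coordinates. Hence $2d+1$ such polynomials suffice. Similar counts are common in the study of invariant embeddings \cite{DG}. This argument breaks down as soon as $N$ exceeds the number of coefficients.

There is also a connection with combinatorial geometry. If $m$ units fit all data on a set $X$, then one of them takes at least $|X|/m$ values on $X$. The general lower bounds for images of polynomials that come from incidence geometry lose a power of $|X|$ (see \cite{dZ,SZ}), and for some polynomials such a loss does occur \cite{Poh}.

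Can a network of bounded width and low degree fit all data sets that are much larger than the number of its hidden parameters? We prove that it can. The size of the data set may be exponential in the degree. We do not know of an earlier result for bounded width that goes beyond the parameter count.

\section{Main result}

Fix integers $d\geq 2$ and $N\geq 2$. Put
\[
\ell=\lceil\log_{2}N\rceil,\qquad b=40d^{2}\ell,
\]
and choose a prime $q$ with $2(b+8)\leq q\leq 4(b+8)$. For $1\leq j\leq 4d$ and $1\leq k\leq 8$ define
\begin{equation}\label{units}
\begin{aligned}
z_{0}&=x_{1}+\pi x_{2}+\dots+\pi^{d-1}x_{d},\\
t_{j}&=x_{1}+jx_{2}+\dots+j^{d-1}x_{d},\\
z_{jk}&=t_{j}^{\,q}+t_{j}^{\,b+k}+\sum_{i=2}^{d}x_{i}\,t_{j}^{\,5d(i-2)}.
\end{aligned}
\end{equation}
These polynomials have degree at most $160d^{2}\ell+32$.

\bigskip

\textbf{Theorem 2.} \textit{Let $X\subset\mathbb{R}^{d}$ be any set of at most $N$ points, and let $F:X\to\mathbb{R}$ be any function.}

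(a) \textit{There are functions $h_{0},h_{jk}:\mathbb{R}\to\mathbb{R}$ such that}
\[
F(\bx)=h_{0}(z_{0}(\bx))+\sum_{j=1}^{d}\sum_{k=1}^{3}h_{jk}(z_{jk}(\bx)),\qquad \bx\in X.
\]

(b) \textit{If the sums are extended to $j\leq 4d$ and $k\leq 8$, then the outer functions can be chosen so that, in addition,}
\[
\|h_{0}\|_{\infty}+\sum_{j,k}\|h_{jk}\|_{\infty}\leq 17\,\|F\|_{\infty}.
\]

\bigskip

The hidden layer depends neither on $F$ nor on $X$. No separation or general position is required of the points. Since only finitely many values of the outer functions matter, they can be taken continuous and piecewise linear.

We say that a function $z$ \emph{isolates} a point $\bx$ in a set $\Gamma\ni\bx$ if $z(\by)\neq z(\bx)$ for all $\by\in\Gamma\setminus\{\bx\}$. We shall find such a point in every nonempty set of at most $N$ points. If all coordinates are algebraic numbers, the unit $z_{0}$ does this. Otherwise we regard the coordinates as rational functions on a curve and study them at their poles. If no point were isolated, the set would contain a binary tree of depth $\ell$ with distinct vertices, and so would be too large.

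Comparing the order of vanishing of a function with its degree is the classical method of Liouville and Runge. Successive removal of isolated points appears in the work of Sproston and Straus \cite{SS}. The majority argument in part (b) is Kolmogorov's \cite{Kol}.

By a \emph{function field} we mean the field $K$ of rational functions on an irreducible smooth projective curve over the field $\Qb$ of algebraic numbers. For $\mathbf{f}=(f_{1},\dots,f_{n})\in K^{n}$ put
\[
\deg\mathbf{f}=\sum_{v}\max(0,-\ord_{v}f_{1},\dots,-\ord_{v}f_{n}),
\]
where $v$ runs over the points of the curve. This number is zero exactly when all $f_{i}$ are constant, and $\deg(\mathbf{f}\pm\mathbf{g})\leq\deg\mathbf{f}+\deg\mathbf{g}$. A single nonzero function $f$ has $\deg f$ poles and $\deg f$ zeros, counted with multiplicity.

\bigskip

\textbf{Lemma 1.} \textit{Let $E\subset\mathbb{C}$ be finite. There are a function field $K$ and a homomorphism of $\Qb$-algebras $\sigma:\Qb[E]\to K$ that is injective on $E$ and sends the transcendental elements of $E$ to nonconstant functions.}

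\bigskip

\textbf{Proof.} This is trivial if $E\subset\Qb$. Otherwise $\Qb[E]$ is the coordinate ring of an irreducible affine variety $V$ of positive dimension. The transcendental elements of $E$ are nonconstant functions on $V$. Choose a point $a\in V$ at which the elements of $E$ take distinct values. Then choose $a'\in V$ such that $e(a')\neq e(a)$ for every transcendental $e\in E$. Any two points of an irreducible variety lie on an irreducible curve contained in it \cite[\S 6]{Mum}. Let $\sigma$ be restriction to such a curve through $a$ and $a'$. \qed

\bigskip

The next lemma is the central step.

\bigskip

\textbf{Lemma 2.} \textit{Let $\ell\geq1$, $W\geq 2$ and $M\geq 3$ be integers. Put $b=4\ell W$, let $q\geq 2(b+M)$ be a prime, and set}
\[
\varphi_{k}(T)=T^{q}+T^{b+k},\qquad k=1,\dots,M.
\]
\textit{Let $U$ be a finite subset of a function field, with $H=\max_{u\in U}\deg u>0$. Say that an index $k$ moves $u\in U$ if there is $u'\in U\setminus\{u\}$ with}
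\begin{equation}\label{move}
\deg\bigl(\varphi_{k}(u)-\varphi_{k}(u')\bigr)\leq WH.
\end{equation}
\textit{If every $u\in U$ with $\deg u\geq H/2$ is moved by at least three indices, then $|U|>2^{\ell}$.}

\bigskip

\textbf{Proof.} Fix $\xi\in U$ of degree $H$. Give each pole $v$ of $\xi$ the weight $-\ord_{v}(\xi)/H$. This defines a probability measure $\mu$ on the poles of $\xi$. At such a pole put
\[
\nu_{v}(f)=\frac{\ord_{v}f}{\ord_{v}\xi},\qquad \nu_{v}(0)=-\infty.
\]
Thus $f$ grows like $\xi^{\nu_{v}(f)}$ near $v$, and $\nu_{v}(f+g)\leq\max(\nu_{v}(f),\nu_{v}(g))$. By counting the poles and the zeros of $f\neq0$ we obtain
\begin{equation}\label{markov}
\mu\{v:\nu_{v}(f)\geq b\}\leq\frac{\deg f}{bH},\qquad
\mu\{v:\nu_{v}(f)\leq -b\}\leq\frac{\deg f}{bH}.
\end{equation}

A pair of distinct elements $u,u'\in U$ satisfying \eqref{move} will be called a \emph{step} of index $k$. The step is \emph{good} at $v$ if $\nu_{v}(\varphi_{k}(u)-\varphi_{k}(u'))<b$. By \eqref{markov}, a given step fails to be good on a set of measure at most $W/b=1/(4\ell)$.

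\medskip

\textit{Behaviour at one pole.} Suppose that $u$ is joined to $\xi$ by a chain of steps that are good at $v$. We claim that
\begin{equation}\label{same}
\nu_{v}(u)=1,\qquad \nu_{v}(u^{q}-\xi^{q})\leq b+M.
\end{equation}
This is true for $u=\xi$. Assume it for $u$, and let $u,u'$ be a good step of index $k$. Then $\nu_{v}(\varphi_{k}(u'))=\nu_{v}(\varphi_{k}(u))=q$. Since $\varphi_{k}$ has degree $q$, this forces $\nu_{v}(u')=1$. The identity
\[
u^{q}-(u')^{q}=\bigl(\varphi_{k}(u)-\varphi_{k}(u')\bigr)-u^{b+k}+(u')^{b+k}
\]
now gives $\nu_{v}(u^{q}-(u')^{q})\leq b+M$. So \eqref{same} holds for $u'$, and the claim follows by induction.

By \eqref{same}, $\nu_{v}((u/\xi)^{q}-1)\leq b+M-q\leq-(b+M)$. Hence the value of $u/\xi$ at $v$ is a $q$th root of unity $\zeta$. In the factorization $(u/\xi)^{q}-1=\prod_{\omega^{q}=1}(u/\xi-\omega)$, the factors with $\omega\neq\zeta$ have neither a zero nor a pole at $v$. Therefore $\nu_{v}(u/\xi-\zeta)\leq-(b+M)$. It follows that
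\begin{equation}\label{root}
\nu_{v}(u-\zeta\xi)\leq-b,\qquad
\nu_{v}\bigl(u^{b+k}-\zeta^{b+k}\xi^{b+k}\bigr)\leq0\quad(1\leq k\leq M).
\end{equation}

\medskip

\textit{The tree.} A chain of at most $\ell$ steps is good on a set of measure at least $3/4$. If it starts at $\xi$, then \eqref{same} shows that its last element has degree at least $3H/4$. That element is therefore moved by three indices.

Consequently we can label the vertices of the complete binary tree of depth $\ell$ by elements of $U$, level by level, with the following properties. The root has label $\xi$, every edge is a step, and edges with a common vertex have different indices. The tree has $2^{\ell+1}-1>2^{\ell}$ vertices. It remains to prove that their labels are distinct.

\medskip

\textit{The labels are distinct.} Suppose not. Among the pairs of vertices with equal labels choose one at the smallest distance $r$. Then $2\leq r\leq2\ell$. Let $u_{0},u_{1},\dots,u_{r}=u_{0}$ be the labels along the path between them, and let $k_{i}$ be the index of its $i$th edge. By minimality, $u_{1}\neq u_{i}$ for all $i\neq1$.

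The paths from the root to the two chosen vertices contain this path, and together they have at most $2\ell$ edges. All these edges are good outside a set of measure at most $1/2$. Next, $\deg(u_{1}-u_{i})\leq2H$. By \eqref{markov}, the poles at which $\nu_{v}(u_{1}-u_{i})\leq-b$ for some $i\neq1$ have total measure at most
\[
\frac{2(r-1)}{b}<\frac{4\ell}{8\ell}=\frac12 .
\]
Fix a pole $v$ outside both exceptional sets. Let $\zeta_{i}$ be the value of $u_{i}/\xi$ at $v$. The first inequality in \eqref{root} gives
\begin{equation}\label{distinct}
\zeta_{1}\neq\zeta_{i}\qquad\text{for all }i\neq1.
\end{equation}

Add the differences $\varphi_{k_{i}}(u_{i-1})-\varphi_{k_{i}}(u_{i})$ for $i=1,\dots,r$. The $q$th powers cancel, because $u_{r}=u_{0}$. Since the steps are good at $v$,
\[
\nu_{v}\Bigl(\sum_{i=1}^{r}\bigl(u_{i-1}^{b+k_{i}}-u_{i}^{b+k_{i}}\bigr)\Bigr)<b.
\]
The second inequality in \eqref{root} turns this into
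\[
\nu_{v}\Bigl(\sum_{k=1}^{M}c_{k}\xi^{b+k}\Bigr)<b,\qquad\text{where }
c_{k}=\sum_{i:\,k_{i}=k}\bigl(\zeta_{i-1}^{b+k}-\zeta_{i}^{b+k}\bigr).
\]
The $c_{k}$ are constants, and the numbers $\nu_{v}(\xi^{b+k})=b+k$ are distinct and larger than $b$. Hence all $c_{k}$ vanish.

Take $k=k_{1}$. Since $q$ is prime and $0<b+k<q$, the map $\zeta\mapsto\zeta^{b+k}$ permutes the $q$th roots of unity. By \eqref{distinct} and $k_{2}\neq k_{1}$, the root $\zeta_{1}^{b+k}$ occurs in $c_{k}$ exactly once. So $c_{k}=0$ is a nontrivial integer relation among at most $r\leq2\ell<q$ of the $q$th roots of unity. But every proper subset of these roots is linearly independent over $\mathbb{Q}$, because $1+T+\dots+T^{q-1}$ is irreducible. This contradiction proves the lemma. \qed

\bigskip

We now return to the polynomials \eqref{units}. They correspond to $W=10d^{2}$ and $M=8$ in Lemma 2, and
\[
z_{jk}=\varphi_{k}(t_{j})+g_{j},\qquad g_{j}=\sum_{i=2}^{d}x_{i}\,t_{j}^{\,5d(i-2)}.
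\]
Let $K$ be a function field and $\bx\in K^{d}$. Estimating the pole order at each point of the curve, we get
\begin{equation}\label{g}
\deg g_{j}(\bx)\leq\deg\bx+5d(d-2)\deg t_{j}(\bx).
\end{equation}
Any $d$ of the forms $t_{j}$ are linearly independent, by the Vandermonde determinant. So $\deg\bx$ is at most the sum of the $d$ corresponding numbers $\deg t_{j}(\bx)$. It follows that
\begin{equation}\label{top}
\deg\bx\leq d\,\deg t_{j}(\bx)\qquad\text{for all but at most $d-1$ indices }j.
\end{equation}

\bigskip

\textbf{Lemma 3.} \textit{Let $\Gamma\subset K^{d}$ be a nonempty set of at most $N$ points. Fix $j$ and put $H=\max_{\bx\in\Gamma}\deg t_{j}(\bx)$. Assume that $H>0$ and that $\deg\bx\leq dH$ for all $\bx\in\Gamma$. Then some point is isolated in $\Gamma$ by at least six of the eight polynomials $z_{j1},\dots,z_{j8}$.}

\bigskip

\textbf{Proof.} Assume the contrary, and let $U=t_{j}(\Gamma)$. Take $u=t_{j}(\bx)\in U$ with $\deg u\geq H/2$. For at least three indices $k$ there is $\by\in\Gamma\setminus\{\bx\}$ with $z_{jk}(\by)=z_{jk}(\bx)$. We show that each such $k$ moves $u$.

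Put $u'=t_{j}(\by)$. Then $\varphi_{k}(u)-\varphi_{k}(u')=g_{j}(\by)-g_{j}(\bx)$, which has degree at most $10d^{2}H$ by \eqref{g}. It remains to check that $u'\neq u$.

Suppose that $u'=u$. Put $\tau=u^{5d}$ and $\delta_{i}=x_{i+2}-y_{i+2}$ for $0\leq i\leq d-2$. Then $\sum_{i}\delta_{i}\tau^{i}=0$. Not all $\delta_{i}$ vanish, because $t_{j},x_{2},\dots,x_{d}$ determine the point. Let $\delta_{s}$ be the last nonzero one. From $\delta_{s}\tau^{s}=-\sum_{i<s}\delta_{i}\tau^{i}$ we obtain, at every point $v$ of the curve,
\[
\max(0,-\ord_{v}\tau)\leq\ord_{v}\delta_{s}-\min_{i}\ord_{v}\delta_{i}.
\]
Sum over $v$ and use $\sum_{v}\ord_{v}\delta_{s}=0$. This gives
\[
\deg\tau\leq\deg(\bx-\by)\leq2dH.
\]
But $\deg\tau=5d\deg u\geq5dH/2$. Hence $u'\neq u$.

Lemma 2 now gives $|U|>2^{\ell}\geq N$, which is impossible. \qed

\bigskip

\textbf{Proof of Theorem 2.} Let $X_{0}$ be the set of points of $X$ whose coordinates are all algebraic, and let $X_{1}=X\setminus X_{0}$. Since $\pi$ is transcendental, $z_{0}$ is injective on $X_{0}$.

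Apply Lemma 1 to the set of all coordinates of the points of $X$. We obtain an injection $\sigma:X\to K^{d}$ with $\deg\sigma\bx>0$ for $\bx\in X_{1}$. The $z_{jk}$ have integer coefficients, so they commute with $\sigma$. In particular, if $z_{jk}$ isolates $\sigma\bx$ in $\sigma\Gamma$, then it isolates $\bx$ in $\Gamma$.

\medskip

(a) We claim that every nonempty $\Gamma\subset X$ has a point isolated by one of the $3d+1$ units in (a). If $\Gamma\subset X_{0}$, use $z_{0}$. Otherwise take a point of $\sigma\Gamma$ of the largest degree. It satisfies the inequality in \eqref{top} for some $j\leq d$. For this $j$, Lemma 3 applies to $\sigma\Gamma$. At least one of the six indices $k$ that it provides lies in $\{1,2,3\}$. This proves the claim.

Now we represent $F$ on each $\Gamma\subset X$ by induction on $|\Gamma|$. Remove a point $\bx$ that is isolated by a unit $z$, and represent $F$ on $\Gamma\setminus\{\bx\}$. Then change the outer function of $z$ at the single argument $z(\bx)$ so that the output at $\bx$ becomes $F(\bx)$. The outputs at the other points of $\Gamma$ do not change.

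\medskip

(b) For $1\leq j\leq4d$ put
\[
\Gamma_{j}=\{\bx\in X_{1}:\deg\sigma\bx\leq d\,\deg t_{j}(\sigma\bx)\}.
\]
Lemma 3 applies to the image of every nonempty subset of $\Gamma_{j}$. We can therefore remove the points of $\Gamma_{j}$ one at a time, so that each is isolated by at least six units $z_{jk}$ in the set present just before its removal. We say that the point \emph{owns} these units. Ownership has three properties.

\begin{enumerate}
\item[(i)] Different owners of $z_{jk}$ give different values of $z_{jk}$. Indeed, the one removed first was isolated while the other was still present.
\item[(ii)] Every point of $X_{1}$ owns at least $18d$ of the $32d$ units $z_{jk}$. Indeed, by \eqref{top} it lies in more than $3d$ of the sets $\Gamma_{j}$.
\item[(iii)] If $\bx$ owns $z_{jk}$, then $z_{jk}(\bx)$ is transcendental. To see this, put $u=t_{j}(\sigma\bx)$. Then $\deg\varphi_{k}(u)=q\deg u>0$, whereas $\deg g_{j}(\sigma\bx)\leq5d^{2}\deg u$ by \eqref{g}. So $z_{jk}(\sigma\bx)$ is not constant.
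\end{enumerate}

Let $G:X_{1}\to\mathbb{R}$ be any function. Put $h_{jk}(z_{jk}(\bx))=G(\bx)/(32d)$ whenever $\bx$ owns $z_{jk}$, and put $h_{jk}=0$ at all other arguments. By (i) this is well defined, and $\sum_{j,k}\|h_{jk}\|_{\infty}\leq\|G\|_{\infty}$. For $\bx\in X_{1}$ we have
\[
G(\bx)-\sum_{j,k}h_{jk}(z_{jk}(\bx))=\sum_{j,k}\Bigl(\frac{G(\bx)}{32d}-h_{jk}(z_{jk}(\bx))\Bigr).
\]
By (ii), at most $14d$ terms on the right are nonzero. Each has absolute value at most $2\|G\|_{\infty}/(32d)$. So the error is at most $\frac78\|G\|_{\infty}$.

Apply the same construction to the error, repeat, and sum the resulting series. This gives an exact representation of $G$ on $X_{1}$ with $\sum_{j,k}\|h_{jk}\|_{\infty}\leq8\|G\|_{\infty}$. By (iii), these $h_{jk}$ vanish at all algebraic numbers. Hence they contribute nothing on $X_{0}$.

Finally, put $h_{0}(z_{0}(\bx))=F(\bx)$ for $\bx\in X_{0}$, and $h_{0}=0$ elsewhere. Take for $G$ the restriction of $F-h_{0}\circ z_{0}$ to $X_{1}$. Then $\|G\|_{\infty}\leq2\|F\|_{\infty}$. We obtain a representation of $F$ on $X$ in which the norms add up to at most $(1+16)\|F\|_{\infty}$. \qed

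\bigskip

Theorem 2(a) also says that a multiset of at most $N/2$ points of $\mathbb{R}^{d}$ is determined by the $3d+1$ sorted lists of the values of the hidden units. Indeed, if two multisets give the same lists, then every function on the union of their supports has the same sum over both.

In Kolmogorov's network each hidden unit is a sum of monotone functions of one variable. We can retain this form too, at the cost of a worse dependence on $d$.

\bigskip

\textbf{Theorem 3.} \textit{Let $d\geq2$, $N\geq2$ and $\ell=\lceil\log_{2}N\rceil$. There are $m<4d\cdot d!$ and univariate polynomials $\phi_{kj}$ with nonnegative integer coefficients, of degree at most $(40d\ell)^{d-1}$, such that every function $F$ on every set of at most $N$ points of $\mathbb{R}^{d}$ has the form}
\[
F(\bx)=\sum_{k=1}^{m}h_{k}\Bigl(\sum_{j=1}^{d}\phi_{kj}(x_{j})\Bigr).
\]
\textit{For $d=2$ one can take $m=7$.}

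\bigskip

\textbf{Proof.} Call a nonempty finite set \emph{saturated} for a family of functions if no member of the family isolates a point in it. Put $M=2d-1$. For $s=1,\dots,d$ we construct families $\mathcal{Z}_{s}^{1},\dots,\mathcal{Z}_{s}^{M}$ of polynomials in $s$ variables. Each family will have fewer than $2\cdot s!$ members. Each member will be a sum of univariate polynomials with nonnegative integer coefficients, of degree at most $(40d\ell)^{s-1}$. The families will have the following property.

\medskip

$(P_{s})$ If $I\subset\{1,\dots,M\}$ has $2s-1$ elements, then no set of at most $N$ points of $\mathbb{C}^{s}$ is saturated for $\bigcup_{k\in I}\mathcal{Z}_{s}^{k}$.

\medskip

By the induction used for Theorem 2(a), property $(P_{d})$ implies the required representation.

For $s=1$ take $\mathcal{Z}_{1}^{k}=\{x_{1}\}$. Now let $s\geq2$ and $D=(40d\ell)^{s-2}$. Take the polynomials $\varphi_{k}$ of Lemma 2 with $W=2dD$, $b=4\ell W$ and $2(b+M)\leq q\leq4(b+M)$. Their degree is at most $40d\ell D$. Write $\bx^{(j)}$ for $\bx$ with its $j$th coordinate deleted, and put
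\[
\mathcal{Y}^{k}=\bigl\{\varphi_{k}(x_{j})+z(\bx^{(j)}):1\leq j\leq s,\ z\in\mathcal{Z}_{s-1}^{k}\bigr\}.
\]

Let $|I|=2s-1$. Suppose that a set $\Gamma\subset\mathbb{C}^{s}$ of at most $N$ points is saturated for $\bigcup_{k\in I}\mathcal{Y}^{k}$. We claim that all its coordinates are algebraic. If not, apply Lemma 1 to them. Let $H>0$ be the largest degree of the image of a coordinate, and suppose it is attained in position $j$. Put $U=\{\sigma x_{j}:\bx\in\Gamma\}$.

Let $a$ be any value of the $j$th coordinate on $\Gamma$. By $(P_{s-1})$, the slice
\[
\{\bx^{(j)}:\bx\in\Gamma,\ x_{j}=a\}
\]
is saturated for at most $2s-4$ of the families $\mathcal{Z}_{s-1}^{k}$. So for at least three $k\in I$, some $z\in\mathcal{Z}_{s-1}^{k}$ isolates a point $\bx^{(j)}$ in the slice. Since $\Gamma$ is saturated, there is $\by\in\Gamma\setminus\{\bx\}$ with
\[
\varphi_{k}(a)-\varphi_{k}(y_{j})=z(\by^{(j)})-z(\bx^{(j)}).
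\]
Here $y_{j}\neq a$, because $z$ isolates $\bx^{(j)}$ in the slice. The image of the right side under $\sigma$ has degree at most $2(s-1)DH\leq WH$. Thus every element of $U$ is moved by three indices. Lemma 2 gives $|U|>N$, which is impossible. The claim follows.

For each $n\leq N$ and each $I$, the $n$-tuples of distinct points that form such a set $\Gamma$ make up a constructible subset of $\mathbb{C}^{sn}$. By the claim this subset is countable, and hence finite. So there are only finitely many sets $\Gamma$ in all. Choose a positive integer $\lambda$ such that $L=\sum_{i=1}^{s}\lambda^{i-1}x_{i}$ is injective on each of them. Then the families $\mathcal{Z}_{s}^{k}=\mathcal{Y}^{k}\cup\{L\}$ satisfy $(P_{s})$. Each has at most $s(2(s-1)!-1)+1<2\cdot s!$ members.

For $d=2$ the units are $x_{1}+\lambda x_{2}$ together with $\varphi_{k}(x_{1})+x_{2}$ and $\varphi_{k}(x_{2})+x_{1}$ for $k=1,2,3$. \qed

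\section{Conclusion}

A hidden layer of $3d+1$ explicit polynomials fits arbitrary data on every set whose size is at most exponential in their degree. With $32d+1$ polynomials, the outer functions obey a bound that depends neither on the dimension nor on the number or position of the points. The representation in Theorem 2(a) is also constructive. One sorts the values of each hidden unit, removes isolated points one at a time, and defines the outer functions in the reverse order. This takes $O(dN\log N)$ exact comparisons and arithmetic operations once the hidden values are known. Function fields are needed only to prove that the procedure never gets stuck.

We have not obtained the full polynomial analogue of Theorem 1, since our degrees grow with $N$. We do not know whether some finite family of polynomials has no closed paths at all, and so represents every function on the whole cube. Nor do we know whether logarithmic degree is possible with Kolmogorov's width $2d+1$.

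\end{document}
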